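\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}

\title{A Fixed-Parameter Strongly Polynomial Algorithm for\\
Multiparametric Submodular and 0--1 Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bfseries Abstract:}
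This paper studies linear programs in $d$ nonnegative variables with
exponentially many constraints. The coefficients of a constraint are
either the values of $d$ submodular functions on a subset of an
$n$-element set, or real affine functions of a vector from a family
$E\subseteq\{0,1\}^m$ given by a linear optimization oracle. A
deterministic algorithm is presented that solves these programs exactly
with $d^{O(d)}\poly(n)$, respectively $d^{O(d)}\poly(m)$, arithmetic
operations and oracle calls. The bounds do not depend on the numbers,
and the degree of the polynomials does not depend on $d$. Consequently,
the linear program over the convex hull of any polynomially solvable
0--1 problem is solvable in strongly polynomial time in the presence of
$O(\log m/\log\log m)$ arbitrary side constraints. Balanced submodular
flows and integer parameters are also discussed.
\end{quote}

\section{Introduction}

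Parametric optimization problems ask for the best values of a few
parameters subject to exponentially many linear constraints, where a
combinatorial subroutine can find a most violated constraint. The case
of one parameter is well understood. Fractional 0--1 problems can be
solved with a strongly polynomial number of subroutine calls by
Megiddo's parametric search~\cite{megiddo}, if the subroutine can be
simulated, and by the Discrete Newton Method, as shown by
Radzik~\cite{radzik}. Dadush, Koh, Natura and V\'egh~\cite{dknv} gave
an accelerated version of the latter. Strongly polynomial algorithms
for line search in submodular polyhedra are due to
Nagano~\cite{nagano} and to Goemans, Gupta and Jaillet~\cite{ggj}.

The Weighted Balanced Submodular Flow Problem of J\"uttner and
Szab\'o~\cite{js} has two parameters. They solve it by running the
Discrete Newton Method inside the method of Handler and
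Zang~\cite{hz}, so the two iteration bounds multiply. The general
techniques of Norton, Plotkin and Tardos~\cite{npt} and of Cohen and
Megiddo~\cite{cm} are nested in a similar way. They apply to
subroutines that use the parameters only in linear operations and
comparisons, such as Iwata's algorithm for submodular function
minimization~\cite{iwata}. They are strongly polynomial for every fixed
number $d$ of parameters, but the exponent grows linearly with $d$,
unless the subroutine has a parallel version of polylogarithmic depth.

The ellipsoid method~\cite{gls} is polynomial in $d$, but its number of
steps depends on the size of the numbers. The preprocessing of Frank
and Tardos~\cite{ft} removes this dependence for the objective function
only, and the bounds of Dadush, V\'egh and Zambelli~\cite{dvz} involve
a condition number. For $p$ \emph{explicitly listed} constraints,
$d^{O(d)}p$ operations suffice~\cite{chm}, and a strongly polynomial
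algorithm for arbitrary $d$ was recently found by OpenAI
(see~\cite{splp}). The latter settles problems that have a compact
linear description. Such a description need not exist even for
matchings~\cite{rothvoss}, and that result is not used here.

This paper shows that the exponent need not grow with the number of
parameters. Section~\ref{sec:problem} introduces a problem with $d$
nonnegative parameters that contains both the submodular and the 0--1
problems above. The main result, Theorem~\ref{thm:main}, is that it can
be solved with $d^{O(d)}$ times a \emph{fixed} polynomial number of
operations, whatever the numbers are. The submodular functions are
accessed through evaluation oracles, and the 0--1 family through an
oracle that optimizes arbitrary linear functions. To our knowledge, no
bound of this form was known in either case. The polynomial has a high
degree, and no improvement is claimed for small fixed $d$.

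The algorithm, given in Section~\ref{sec:algorithm}, has no recursion
on the parameters. It imitates Clarkson's iterated
reweighting~\cite{clarkson}, which doubles the weights of the violated
constraints. Two obstacles have to be overcome. First, our constraints
cannot be counted or sampled. We replace their number by a weighted sum
of volumes, almost all of which is carried by a computable chain of
subfamilies. The steps along this chain use ideas
from~\cite{ft,ggj,gls}. Second, after $T$ rounds the weight function
has about $T^d$ pieces. We compress it after each round by the
merge-and-reduce technique of computational
geometry~\cite{matousek,bceg}, and show that the analysis tolerates the
resulting error. Section~\ref{sec:applications} applies the theorem to
side constraints and to balanced flows, and
Section~\ref{sec:integral} treats integer parameters.

\section{Preliminaries}

An \emph{operation} is an addition, subtraction, multiplication,
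division or comparison of real numbers. A number of bounded absolute
value is rounded to a given precision by bisection. The symbol $\poly$
denotes a polynomial whose degree and coefficients are absolute
constants. Logarithms are to base $2$, and $d\geq2$.

\begin{defn}
A function $f$ on the subsets of $V$ is \emph{submodular} if
$f(X)+f(Y)\geq f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. A
\emph{ring family} is a nonempty family of subsets of $V$ closed under
union and intersection.
\end{defn}

\begin{thm}[Schrijver~\cite{schrijver}]\label{thm:sfm}
A submodular function given by an evaluation oracle can be minimized in
strongly polynomial time over a ring family given by its smallest
member, its largest member and the implications
``$u\in X\Rightarrow v\in X$'' that hold in it.
\end{thm}

\begin{thm}[Chazelle and Matou\v{s}ek~\cite{chm}]\label{thm:lp}
A linear program with $d$ variables and $p$ listed constraints can be
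solved deterministically with $d^{O(d)}p$ operations, ties being broken
lexicographically. The algorithm also finds $O(d)$ constraints that
determine the answer.
\end{thm}

\begin{thm}[Lenstra, Lenstra and Lov\'asz~\cite{lll}; see~\cite{ft}]
\label{thm:lll}
Given $\alpha\in[-1,1]^m$ and an integer $K\geq2$, one can find with
$\poly(m,\log K)$ operations a vector $p\in\Z^m$ and an integer
$1\leq q\leq2^{m^2}(2K)^m$ such that $\|q\alpha-p\|_\infty\leq1/K$.
\end{thm}

An \emph{open halfspace} is a set $\{z\in\R^d:g(z)>0\}$ with $g$
affine. Given a list of open halfspaces, the \emph{pattern} of a point
is the sublist of those containing it. A list of length $s$ has at most
$(s+1)^d$ patterns. They can be enumerated with $(sd)^{O(d)}$
operations by inserting the halfspaces one at a time and using
Theorem~\ref{thm:lp}.

\begin{lem}[Halving, see~\cite{chazelle}]\label{lem:halving}
Suppose that $2s$ open halfspaces have at most $P$ patterns, and that
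these are listed. Then $s$ of the halfspaces can be selected in time
$\poly(s,P)$ such that, for every point, the numbers of selected and of
unselected halfspaces containing it differ by at most
$2\sqrt{s\log(2P)}$.
\end{lem}

Indeed, one pairs up the halfspaces and selects one from each pair by
the method of conditional expectations. We need two elementary facts
about volumes. The \emph{width} of a function $g$ on a set $K$ is
$w_K(g):=\max_Kg-\min_Kg$.

\begin{lem}\label{lem:volume}
Let $K\subseteq\R^d$ be a nonempty polytope.
\begin{enumerate}
\item[(a)] If $g$ is affine and $w_K(g)>0$, then a slab
$\{a\leq g\leq a+\omega\}$ contains at most a $d\omega/w_K(g)$ fraction
of the volume of $K$, measured in its affine hull.
\item[(b)] If any two points of a subset of $K$ are at distance more
than $\eta$ in the norm with unit ball $K-K$, then the subset has at
most $(1+2/\eta)^d$ points.
\end{enumerate}
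\end{lem}
\begin{proof}
(a) Assume that the gradient of $g$ in the affine hull has length $1$.
A section $K\cap\{g=t\}$ of volume $A$, together with a maximizer and a
minimizer of $g$, spans a set of volume at least $A\,w_K(g)/d$.
Integrate the resulting bound on $A$ over $t$.
(b) The balls of radius $\eta/2$ around the points are disjoint and lie
in a ball of radius $1+\eta/2$.
\end{proof}

The last tool is a standard application of the ellipsoid method, in the
spirit of~\cite{gls,kk}. Appendix~\ref{app:game} contains a proof.

\begin{lem}\label{lem:game}
Let $g_1,\dots,g_L$ be functions of width at most $1$ on a nonempty
finite set $F$, and let $\xi<1$ be a power of $2$. Assume that they can
be evaluated, and that an oracle maximizes any nonnegative combination
of them. With $\poly(L,\log(1/\xi))$ operations and oracle calls, one
can find either
\begin{enumerate}
\item[(i)] a probability distribution on $F$, with listed support,
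under which each $g_j$ has expectation at least $-\xi$, or
\item[(ii)] a convex combination of the $g_j$ that is negative on all
of $F$.
\end{enumerate}
\end{lem}

\section{Multiparametric Problems}\label{sec:problem}

\begin{prob}\label{prob:main}
Let $E$ be a nonempty finite set, $f=(f_1,\dots,f_d):E\to\R^d$ and
$c\in\R^d$. Let $D\subseteq\R^d_{\geq0}$ be a polyhedron given by $p$
inequalities. Find an optimal solution of
\begin{equation}\label{eq:main}
  \min\{c\cdot y:\ y\in D,\quad y\cdot f(e)\geq0\quad\forall e\in E\},
\end{equation}
or decide that this program is infeasible or unbounded.
\end{prob}

Constant terms are modelled by a variable that $D$ fixes to $1$. We
consider two cases.
\begin{itemize}
\item In the \emph{linear case}, $E\subseteq\Z^m\cap[-U,U]^m$ for a
given integer $U\geq1$, and an oracle maximizes any linear function
over $E$. The $f_i$ are affine functions with given real coefficients.
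\item In the \emph{submodular case}, $E$ consists of all subsets of an
$n$-element set $V$. The $f_i$ are real-valued submodular functions
given by evaluation oracles.
\end{itemize}
If $f_i$ is affine, respectively modular, then a variable $y_i$ of
unrestricted sign can be written as the difference of two nonnegative
ones. The following theorem will be proved.

\begin{thm}\label{thm:main}
Problem~\ref{prob:main} can be solved deterministically with
$d^{O(d)}\poly(p,m,\log U)$ operations and oracle calls in the linear
case, and with $d^{O(d)}\poly(p,n)$ operations and oracle calls in the
submodular case. For rational data, the encoding length of each number
computed is at most $d^{O(d)}$ times a polynomial in these size
parameters and in the largest encoding length of an input number or
function value.
\end{thm}

The two cases share a combinatorial structure, and the algorithm uses
nothing else.

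\subsection{Face Systems}

Let $\pi(e):=-f(e)$. An affine function $g(z)=y\cdot z+y_0$ on $\R^d$
is called \emph{increasing} if $y\geq0$. We write $g(e)$ for
$g(\pi(e))$. Thus a vector $y\geq0$ violates the constraint of $e$ if
and only if the increasing function $z\mapsto y\cdot z$ is positive at
$e$.

\begin{defn}\label{def:faces}
A \emph{face system of size $h$} is a family $\FF$ of at most $2^h$
nonempty subsets of $E$, called \emph{faces}, with a \emph{rank}
function $r:\FF\to\{0,\dots,h\}$. The set $E$ and all singletons are
faces, and $G\subsetneq F$ implies $r(G)<r(F)$. The following
procedures are available for $F=E$ and for every face $F$ returned
by~{\rm(C)}.
\begin{enumerate}
\item[(A)] Given an increasing $g$, find an element of $F$
maximizing $g$.
\item[(B)] Find a nonempty set $W\subseteq F$ with $|W|\leq h$ such
that $w_W(g)\geq2^{-h}w_F(g)$ for every increasing $g$.
\item[(C)] Given an increasing $g$ with $w_F(g)>0$, find a face
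$F'\subsetneq F$ that contains every $e\in F$ with
$g(e)\geq\max_Fg-2^{-h}w_F(g)$.
\item[(D)] Compute $r(F)$, and test whether two such faces are equal.
\end{enumerate}
\end{defn}

\subsection{The Linear Case}

\begin{lem}\label{lem:linear}
In the linear case there is a face system of size $O(m^2\log(2mU))$
whose procedures take $\poly(d,m,\log U)$ operations and oracle calls.
\end{lem}
\begin{proof}
Let $\FF$ consist of the singletons and of the intersections of $E$
with the nonempty faces of $\conv E$. Let the rank be the dimension.
Each $F\in\FF$ is the intersection of $E$ with the affine hull of $F$.
Hence the rank is strictly increasing and
$|\FF|\leq(2U+1)^{m(m+1)}$.

A face is stored as a list $a_1,\dots,a_j$ of at most $m$ integer
vectors, and it consists of the lexicographic maximizers of
$(a_1\cdot v,\dots,a_j\cdot v)$ over $E$. To maximize $b\cdot v$ over
this face, call the oracle with $b+Ma_j+\dots+M^ja_1$, where
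$M:=1+2U(\|b\|_1+\sum_i\|a_i\|_1)$. This gives~(A).

Next we find an affine basis $v_0,\dots,v_t$ of $F$. Given some
affinely independent points of $F$, maximize and minimize over $F$ each
vector of a basis of the orthogonal complement of their differences.
This gives a new independent point, or shows that there is none. The
affine basis yields~(D). Put $\Delta:=(2mU)^m$. By Cramer's rule, each
$v\in F$ can be written as
\[
  v=v_0+\sum_{i=1}^t\lambda_i(v)(v_i-v_0),\qquad|\lambda_i(v)|\leq\Delta.
\]
Moreover, we get an integer $1\leq\delta\leq\Delta$ such that each
$\delta\lambda_i$ is an affine function with integer coefficients of
length $\poly(m,\log U)$. With $W:=\{v_0,\dots,v_t\}$ we have
$w_F(g)\leq2m\Delta\,w_W(g)$, which gives~(B).

For~(C), scale $g$ so that the numbers $\alpha_i:=g(v_i)-g(v_0)$ have
maximum absolute value $1$. Then $w_F(g)\leq2m\Delta$. Apply
Theorem~\ref{thm:lll} with $K:=4m\Delta^2$, and let
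$a(v):=\sum_ip_i\lambda_i(v)$. Some $|p_i|$ equals $q$, so $a$ is not
constant on $F$. Let $F'$ be the set of its maximizers, stored by
appending the linear part of $\delta a$ to the list. For $v\in F$,
\[
  \big|a(v)-q\,(g(v)-g(v_0))\big|\leq m\Delta/K=1/(4\Delta).
\]
Therefore $g(v)\geq\max_Fg-2^{-h}w_F(g)$ implies
\[
  \max_Fa-a(v)\leq2^{-h}\cdot2m\Delta q+1/(2\Delta)<1/\Delta
\]
for a suitable $h=O(m^2\log(2mU))$. The values of $a$ on $F$ are
multiples of $1/\delta$, hence $v\in F'$.
\end{proof}

\subsection{The Submodular Case}

\begin{lem}\label{lem:submodular}
In the submodular case there is a face system of size $(n+2)^2$ whose
procedures take $\poly(d,n)$ operations and oracle calls.
\end{lem}
\begin{proof}
Let $\FF$ consist of all ring families. Add two dummy elements to $V$,
one regarded as belonging to every set and the other to none. A set $X$
\emph{separates} the ordered pair $(u,v)$ if $u\in X$ and $v\notin X$.
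If a set $X_{uv}$ separates $(u,v)$ for each pair separated by $X$,
then
\begin{equation}\label{eq:pairs}
  X=\bigcup_{u\in X}\bigcap_{v\notin X}X_{uv}.
\end{equation}
Hence a ring family is determined by the pairs that its members
separate. We store these pairs and let the rank be their number. This
gives the bound on $|\FF|$, the monotonicity of the rank, and~(D). If
$g$ is increasing, then $X\mapsto-g(X)$ is submodular, so~(A) follows
from Theorem~\ref{thm:sfm}.

For~(B), consider an element $u$ that lies in some but not all members
of $F$. Let $A_u$ be the smallest member containing $u$, and let $B_u$
be the largest member avoiding $u$. Let $W$ consist of the smallest
member of $F$ and of all the sets $A_u$, $B_u$, $A_u\cap B_u$ and
$A_u\cup B_u$. Suppose that $X\subsetneq X'$ are members with no member
between them, and let $u\in X'\setminus X$. Then $X'=X\cup A_u$ and
$X=X'\cap B_u$. Thus $X'\setminus X=A_u\setminus B_u$ and
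$A_u\cap B_u\subseteq X\subseteq B_u$, and the submodularity of $-g$
gives
\[
  g(A_u)-g(A_u\cap B_u)\leq g(X')-g(X)\leq g(A_u\cup B_u)-g(B_u).
\]
So $|g(X')-g(X)|\leq w_W(g)$. Any two members are joined through their
intersection by at most $n$ such steps, whence $w_F(g)\leq n\,w_W(g)$.

For~(C), let $\sigma(X):=\max_Fg-g(X)$, a nonnegative submodular
function on $F$. Call a pair \emph{cheap} if it is separated by some
$X\in F$ with $\sigma(X)\leq w_W(g)/(n+2)^2$. The cheap pairs are found
by Theorem~\ref{thm:sfm}. Let $F'$ consist of the members of $F$ that
separate cheap pairs only. It is a ring family, the pairs separated by
its members are exactly the cheap ones, and it contains every $X\in F$
with $\sigma(X)\leq w_F(g)/(n(n+2)^2)$. The value of $\sigma$ on a
union or an intersection is at most the sum of its values on the terms.
As in~\cite{ddsss}, formula~\eqref{eq:pairs} therefore gives
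$\sigma(X)\leq w_W(g)/4<w_F(g)$ for each $X\in F'$. Thus $F'$ contains
no minimizer of $g$ over $F$, and $F'\neq F$.
\end{proof}

\section{Generating the Constraints}\label{sec:algorithm}

The algorithm repeatedly solves~\eqref{eq:main} with $E$ replaced by a
listed subset $N$. Only one property of these solutions is needed for
choosing the next subset, so we let an adversary supply them.

\begin{defn}
An \emph{adversary} receives a set $N\subseteq E$. It either
\emph{stops}, or \emph{answers} with an increasing function $g$ such
that $g(e)\leq0$ for all $e\in N$. The answer \emph{rejects} an element
$e\in E$ if $g(e)>0$.
\end{defn}

\begin{thm}\label{thm:adversary}
Let a face system of size $h$ and an integer $k\geq2$ be given. Against
any adversary, Algorithm~\ref{alg:main} uses $(kd)^{O(d)}\poly(h)$
queries, operations, evaluations of $f$ and calls to {\rm(A)--(D)}.
Unless the adversary stops, it returns a list of $T\geq1$ answers such
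that each element of $E$ is rejected by fewer than $T/k$ of them.

In particular, the adversary stops if there is a set $B\subseteq E$
with $|B|\leq k$ such that every answer rejects a member of $B$.
\end{thm}

The proof takes up the next four subsections. It uses the constants
\[
  \gamma:=2^{-h-2d-1},\qquad\theta:=2^{-h-2}\gamma,\qquad
  \rho:=2^{h+3}\Big(\frac{2}{\gamma\theta^{h+1}}\Big)^{d},\qquad
  \Lambda:=h+h\log\rho.
\]
Note that $\Lambda=O(dh^2(h+d))$.

\subsection{The Mass of a Region}

For a face $F$, let $Q_F:=\conv\pi(F)$. Let $\vol_F$ be the volume in
the affine hull of $Q_F$, scaled so that $\vol_F(Q_F)=1$. If $Q_F$ is a
point, this is the unit mass at that point.

\begin{claim}\label{claim:simplex}
For each face $F$ there is a simplex $S_F$ with vertices in $\pi(F)$
and centroid $c_F$ such that $\|g\|_F:=\max_{S_F}g-g(c_F)$ satisfies
\begin{equation}\label{eq:norm}
  \gamma\,w_F(g)\leq\|g\|_F\leq w_F(g)
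\end{equation}
for every increasing $g$. If {\rm(B)} is available for $F$, then one
call to it and $\poly(d,h)$ operations suffice to find $S_F$.
\end{claim}
\begin{proof}
Let $W$ be given by~(B), or let $W:=F$ if only existence is needed.
Choose any $u_0\in\pi(W)$. Then choose $u_i\in\pi(W)$ farthest from the
affine hull of $u_0,\dots,u_{i-1}$, as long as this distance is
positive. Let $S_F:=\conv\{u_0,\dots,u_t\}$. In the Gram--Schmidt basis
of the vectors $u_i-u_0$, every vector of $\pi(W)-u_0$ has coordinates
in $[-1,1]$. By back substitution, its coefficient on $u_i-u_0$ is at
most $2^{t-i}$ in absolute value. Hence
$w_W(g)\leq2^{d+1}w_{S_F}(g)$. Since
$\|g\|_F\geq w_{S_F}(g)/(d+1)\geq2^{-d}w_{S_F}(g)$, the first
inequality follows. The second one is clear.
\end{proof}

The algorithm computes $S_F$ when it first meets $F$, and reuses it
afterwards. For the analysis we fix a run of the algorithm, and choose
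$S_F$ by Claim~\ref{claim:simplex} for the faces that are never met.

Let $\tau_F:=\theta^{r(F)+1}$. For $z\in Q_F$ put
$z^F:=(1-2\tau_F)z+2\tau_Fc_F$, and define the \emph{atom} of $z$ as
\[
  A_F(z):=z^F+\tau_F(S_F-c_F)=(1-2\tau_F)z+\tau_Fc_F+\tau_FS_F.
\]
It is a small simplex contained in
$\conv(\{z\}\cup S_F)\subseteq Q_F$. The maximum of an increasing
function $g$ over $A_F(z)$ equals
\[
  g^+(z):=g(z^F)+\tau_F\|g\|_F,
\]
which is an increasing function of $z$. The face to which $g^+$ refers
will be clear from the context.

\begin{defn}
A \emph{region} is the intersection of finitely many open halfspaces
$\{g>0\}$ with increasing $g$; the whole space $\R^d$ is also a region.
For a region $R$, let
\[
  Z_F(R):=\{z\in Q_F:A_F(z)\cap R\neq\emptyset\},\qquad
  \mu_F(R):=\vol_F(Z_F(R)).
\]
The \emph{mass} of $R$ is $\mu(R):=\sum_{F\in\FF}\rho^{r(F)}\mu_F(R)$.
\end{defn}

The mass is used in the analysis only. The following properties are
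immediate; for the second one, consider the singleton faces.

\begin{claim}\label{claim:mass}
We have $\mu(\R^d)\leq2^\Lambda$. If $\pi(e)\in R$ for some $e\in E$,
then $\mu(R)\geq1$. If $R\subseteq R_1\cup\dots\cup R_j$, then
$\mu(R)\leq\mu(R_1)+\dots+\mu(R_j)$.\qed
\end{claim}

From now on, each region given to a subroutine is defined by at most
$\bar s$ halfspaces, and $L:=(2\bar s+2)^{d+1}$.

\begin{lem}\label{lem:list}
Given a region $R$, a face $F$ and its simplex, $\poly(L,h)$ operations
suffice either to conclude that $R\cap Q_F=\emptyset$, or to find a
list $\LL$ of at most $L$ increasing functions such that each
$g\in\LL$ is positive on $R$ and has $\|g\|_F=\gamma$, and
\[
  Z_F(R)=\{z\in Q_F:g^+(z)>0\quad\forall g\in\LL\}.
\]
\end{lem}
\begin{proof}
If $R$ is defined by no halfspace, take $\LL:=\emptyset$. Otherwise let
$g_1,\dots,g_j$ define $R$, and put $g_\alpha:=\sum_i\alpha_ig_i$ for a
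probability vector $\alpha$. By the minimax theorem, $A_F(z)$ meets $R$
if and only if $\min_\alpha g_\alpha^+(z)>0$. This minimum equals the
minimum of $g_\alpha(z^F)+\tau_F\beta$ over the pointed polyhedron
\[
  \Big\{(\alpha,\beta):\ \alpha\geq0,\ \sum_i\alpha_i=1,\
  \beta\geq g_\alpha(u)-g_\alpha(c_F)
  \text{ for each vertex $u$ of }S_F\Big\}.
\]
The polyhedron does not depend on $z$. At each of its vertices,
$\beta=\|g_\alpha\|_F$ and at most $d+1$ entries of $\alpha$ are
nonzero. So there are at most $L$ vertices, and they can be listed by
trying all supports and all sets of tight inequalities for $\beta$. Let
$\LL$ consist of the corresponding functions $g_\alpha$.

By~\eqref{eq:norm}, a function $g\in\LL$ with $\|g\|_F=0$ is constant
on $Q_F$, and $g^+$ equals the same constant. If it is not positive,
then $R\cap Q_F=\emptyset$; otherwise $g$ can be deleted. Scale the
remaining functions to $\|g\|_F=\gamma$.
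\end{proof}

Note that $\|g\|_F=\gamma$ implies $\gamma\leq w_F(g)\leq1$. Thus
Lemma~\ref{lem:game} applies to such functions, with~(A) as the oracle.
Its outcome~(i) gives a point of $Q_F$ as a convex combination of
listed points $\pi(e)$. We call these elements $e$ the \emph{support}
of the point.

\subsection{Finding the Relevant Faces}

There are exponentially many faces, but a single chain of them carries
almost all the mass of a given region.

\begin{lem}\label{lem:chain}
Given a region $R$, one can find with $\poly(L,h)$ operations and calls
to {\rm(A)--(D)} a set $\CC(R)$ of at most $h+1$ faces such that
\[
  \sum_{G\notin\CC(R)}\rho^{r(G)}\mu_G(R)\leq\mu(R)/8.
\]
\end{lem}
\begin{proof}
Start with $F:=E$ and $\CC(R):=\{E\}$. We maintain that each face $G$
with $\mu_G(R)>0$ either belongs to $\CC(R)$ or is a proper subset of
the current face $F$.

Apply Lemma~\ref{lem:list}. If $R\cap Q_F=\emptyset$, then
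$\mu_G(R)=0$ for all $G\subseteq F$, and we stop. Otherwise apply
Lemma~\ref{lem:game} to the functions $z\mapsto g(z^F)$, $g\in\LL$,
with $\xi=\tau_F\gamma/4$.

\paragraph{Case 1. There is $z\in Q_F$ with
$g(z^F)\geq-\tau_F\gamma/4$ for all $g\in\LL$.}
Then $g^+(z)\geq3\tau_F\gamma/4$. Put $\delta:=\tau_F\gamma/2$. Since
each $g^+$ has width at most $1$ on $Q_F$, we get
$(1-\delta)z+\delta Q_F\subseteq Z_F(R)$. Hence
$\mu_F(R)\geq\delta^d\geq2^{h+3}/\rho$. The faces properly contained in
$F$ contribute at most
\[
  2^h\rho^{r(F)-1}\leq\rho^{r(F)}\mu_F(R)/8\leq\mu(R)/8
\]
to the mass, and we stop.

\paragraph{Case 2. A convex combination $g$ of $\LL$ has $g(z^F)<0$ for
all $z\in Q_F$.}
The function $g$ is positive on $R$. Let $M:=\max_Fg$. If $M\leq0$,
then $R\cap Q_F=\emptyset$ and we stop. Otherwise
$(1-2\tau_F)M+2\tau_Fg(c_F)<0$ gives
\begin{equation}\label{eq:thin}
  0<M<2\tau_F\,w_F(g).
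\end{equation}
Let $F'$ be the face returned by~(C) for $g$. We show that each face
$G\subsetneq F$ with $\mu_G(R)>0$ is contained in $F'$.

Some atom of $G$ meets $R$, so $(1-\tau_G)M+\tau_Gg(c_G)>0$, that is,
$M-g(c_G)<M/\tau_G$. Applying~\eqref{eq:norm} to $G$, we get
$w_G(g)\leq(M-g(c_G))/\gamma$. Furthermore, $\tau_F\leq\theta\tau_G$.
Together with~\eqref{eq:thin}, this shows that every $e\in G$ satisfies
\[
  M-g(e)\leq M-g(c_G)+w_G(g)\leq\frac{2M}{\gamma\tau_G}
  \leq\frac{4\theta}{\gamma}\,w_F(g)=2^{-h}w_F(g).
\]
Thus $G\subseteq F'$. Add $F'$ to $\CC(R)$ and continue with $F:=F'$.
The rank decreases, so this happens at most $h$ times.
\end{proof}

\subsection{Reducing the Mass}

The next lemma replaces the random sampling step of Clarkson's
algorithm.

\begin{lem}\label{lem:reduce}
Let at most $P$ regions and a power of two $\zeta<1$ be given, and put
\[
  J:=P(h+1)(16d+1)^d+1.
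\]
Using $J$ queries and $\poly(J,L,\log(1/\zeta))$ operations and calls
to {\rm(A)--(D)}, one can either make the adversary stop, or select an
answer $g$ such that each given region $R$ satisfies
\begin{equation}\label{eq:reduce}
  \mu(R\cap\{g>0\})\leq\mu(R)/4+\zeta.
\end{equation}
\end{lem}
\begin{proof}
Let $\xi$ be the largest power of two with
$(h+1)\rho^h\cdot2(L+1)d\,\xi/\gamma\leq\zeta$. Consider all pairs
$(R,F)$ where $R$ is a given region and $F\in\CC(R)$. For such a pair,
compute the list $\LL$ of Lemma~\ref{lem:list}, and write
\[
  Z:=Z_F(R),\qquad
  Z':=\{z\in Q_F:\ell^+(z)\geq-\xi\quad\forall\ell\in\LL\}.
\]
Each $\ell^+$ has width at least $\gamma/2$ on $Q_F$, so
Lemma~\ref{lem:volume}(a) gives
\begin{equation}\label{eq:relaxed}
  \vol_F(Z')\leq\mu_F(R)+2Ld\,\xi/\gamma.
\end{equation}
Lemma~\ref{lem:game}, applied to the functions $\ell^+$, either shows
that $Z=\emptyset$ or finds a point $z_0\in Z'$. We discard the pairs
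for which this lemma or Lemma~\ref{lem:list} shows that $Z=\emptyset$.
For each remaining pair, we put into $N$ the elements that give the
vertices of $S_F$.

Now query the adversary $J$ times with the current set $N$. After the
$j$th answer $g_j$, compute a point $z_j\in Z'$ for every pair as
follows, and add its support to $N$. If $\|g_j\|_F=0$, let $z_j:=z_0$.
Otherwise scale $g_j$, for this pair, to $\|g_j\|_F=\gamma$, and find
$z_j\in Z'$ such that
\begin{equation}\label{eq:nearmax}
  g_j(z)\leq g_j(z_j)+2\xi\qquad\forall z\in Z.
\end{equation}
This is done by bisection on $t\in[\max_Fg_j-1,\max_Fg_j]$. Indeed,
Lemma~\ref{lem:game}, applied to the functions $\ell^+$ and $g_j-t$,
either finds $z\in Z'$ with $g_j(z)\geq t-\xi$, or shows that $g_j<t$
on $Z$. The point $z_0$ serves for the lower end of the initial
interval, and we stop when its length is at most $\xi$.

After all $J$ queries, let $K:=\conv\{z_1,\dots,z_J\}\subseteq Z'$.
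Call an index $j$ \emph{good} for the pair if $j\geq2$ and
\begin{equation}\label{eq:good}
  g_j(z_j)\leq\max_{i<j}g_j(z_i)+\frac{w_K(g_j)}{8d}.
\end{equation}
If $j$ is not good, then $z_j$ is at distance more than $1/(8d)$ from
each of $z_1,\dots,z_{j-1}$ in the norm with unit ball $K-K$. By
Lemma~\ref{lem:volume}(b), at most $(16d+1)^d$ indices are not good.
There are at most $P(h+1)$ pairs, so some $j$ is good for all of them.
Condition~\eqref{eq:good} can be checked directly, and we select
$g:=g_j$ for such a $j$.

Fix a pair, and let $R':=R\cap\{g>0\}$ and $a:=\max_{i<j}g(z_i)$. At
the time of the $j$th query, the atoms $A_F(z_i)$ with $1\leq i<j$ were
contained in $\conv\pi(N)$. Hence $g^+(z_i)\leq0$ for these $i$. Every
$z\in Z_F(R')$ satisfies $z\in Z$ and $g^+(z)>0$, and therefore
$g(z)>a$. If $g$ is constant on $Q_F$, there is no such $z$. Otherwise,
by~\eqref{eq:nearmax} and~\eqref{eq:good}, the set $Z_F(R')$ is covered
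by
\[
  Z'\cap\{a\leq g\leq a'\}\quad\text{and}\quad
  Q_F\cap\{a'\leq g\leq a'+2\xi\},\qquad
  \text{where }a':=a+\frac{w_{Z'}(g)}{8d}.
\]
By Lemma~\ref{lem:volume}(a), the first set has volume at most
$\vol_F(Z')/8$; this is trivial if $\vol_F(Z')=0$. The second set has
volume at most $2d\,\xi/\gamma$. With~\eqref{eq:relaxed} we obtain
\[
  \mu_F(R')\leq\mu_F(R)/8+2(L+1)d\,\xi/\gamma,
\]
and this also holds for the discarded pairs. Multiply by $\rho^{r(F)}$
and sum over $F\in\CC(R)$; the result is at most $\mu(R)/8+\zeta$.
Since $R'\subseteq R$, the other faces contribute at most $\mu(R)/8$ to
$\mu(R')$ by Lemma~\ref{lem:chain}.
\end{proof}

\subsection{Upper Bound on the Number of Rejections}

The algorithm keeps a short list $\HH$ of open halfspaces with positive
weights, which approximates the list of all selected answers. For
$x\in\R^d$, let $\nu(x)$ be the total weight of the members of $\HH$
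containing $x$. Let $R(x)$ be their intersection, or $\R^d$ if there is
none. Both depend only on the pattern of $x$. Put
\[
  T:=2k\Lambda+1,\qquad\lambda:=\lfloor\log T\rfloor+1,\qquad
  s:=(Ckd\lambda)^3,\qquad\bar s:=2s\lambda,\qquad P:=(\bar s+1)^d,
\]
and $\varepsilon:=2\sqrt{s\log(2P)}$. Since $\log P=O(d\log s)$, a
sufficiently large absolute integer constant $C$ ensures that
\begin{equation}\label{eq:s}
  \frac{\lambda\varepsilon+\log P}{s}\leq\frac1{2k}.
\end{equation}

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
\State $\HH:=\emptyset$
\For{$t=1,\dots,T$}
  \State List the distinct regions $R(x)$, $x\in\R^d$.
  \State Apply Lemma~\ref{lem:reduce} to them with $\zeta:=2^{-T-1}$.
  \If{the adversary stops} STOP \EndIf
  \State Let $g_t$ be the selected answer. Insert $\{g_t>0\}$ into
  $\HH$ with weight $1$.\label{line:insert}
  \While{$2s$ members of $\HH$ have the same weight}
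    \State Select $s$ of them by Lemma~\ref{lem:halving}. Double their
    weights and delete the other $s$.\label{line:compress}
  \EndWhile
\EndFor
\State RETURN $g_1,\dots,g_T$
\end{algorithmic}
\caption{Reweighting with a compressed list of halfspaces}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:adversary}]
Line~\ref{line:compress} preserves the total weight. So the total
weight is at most $T$, and the weights are among
$1,2,\dots,2^{\lambda-1}$. At any moment at most $2s$ members have the
same weight. Thus $|\HH|\leq\bar s$, and there are at most $P$
patterns.

Line~\ref{line:compress} is applied to members of weight $2^i$ at most
$T/(2^{i+1}s)$ times. Each time it changes $\nu$ by at most
$2^i\varepsilon$ at every point; call this number the \emph{error} of
the step. In total there are at most $T/s$ such steps, and their errors
sum to at most $\Sigma:=\lambda\varepsilon T/(2s)$.

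Consider the potential
\[
  \Psi:=\max\Big\{1,\ \max_{x\in\R^d}2^{\nu(x)}\mu(R(x))\Big\}.
\]
Initially $\Psi\leq2^\Lambda$ by Claim~\ref{claim:mass}.
Line~\ref{line:insert} does not increase $\Psi$. Indeed, nothing
changes for a point with $g_t(x)\leq0$. If $g_t(x)>0$, then
by~\eqref{eq:reduce} the new value at $x$, expressed by the old $\nu$
and $R$, is at most
\[
  2^{\nu(x)+1}\big(\mu(R(x))/4+\zeta\big)\leq\Psi/2+2^T\zeta\leq\Psi.
\]

Next consider an execution of line~\ref{line:compress} with error
$\eta$, and let primes denote the values after it. Fix $x\in\R^d$. Each
point $u\in R'(x)$ lies in all remaining halfspaces that contain $x$.
Hence $\nu(u)\geq\nu'(u)-\eta\geq\nu'(x)-\eta$, and so
\[
  \mu(R(u))\leq2^{\eta-\nu'(x)}\Psi.
\]
The regions $R(u)$ with $u\in R'(x)$ cover $R'(x)$, and at most $P$ of
them are distinct. Claim~\ref{claim:mass} gives
$\Psi'\leq2^\eta P\,\Psi$.

At the end we therefore have $\log\Psi\leq\Lambda+\Sigma+(T/s)\log P$.
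Let $e\in E$ and $x:=\pi(e)$. Since $x\in R(x)$, we have
$\mu(R(x))\geq1$, and thus $\nu(x)\leq\log\Psi$. The number of selected
answers rejecting $e$ is at most $\nu(x)+\Sigma$. By~\eqref{eq:s}, this
is at most
\[
  \Lambda+T\,\frac{\lambda\varepsilon+\log P}{s}
  \leq\Lambda+\frac{T}{2k}<\frac Tk.
\]
If every answer rejected a member of a set $B$ with $|B|\leq k$, then
some member would be rejected at least $T/k$ times. So in that case the
adversary must stop.

Finally, the total work is polynomial in $T$, $L$ and $J$, that is,
$(kd\log(2h))^{O(d)}\poly(h)$. The inequality $(\ln x)^a\leq a^ax$,
valid for $x,a\geq1$, turns this into $(kd)^{O(d)}\poly(h)$.
\end{proof}

\subsection{Solving the Linear Program}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $N\subseteq E$, let
$D(N):=\{y\in D:y\cdot f(e)\geq0\ \forall e\in N\}$. Write $y\prec y'$
if $(c\cdot y,y_1,\dots,y_d)$ is lexicographically smaller than
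$(c\cdot y',y'_1,\d``````latex
ots,y'_d)$.

Assume first that $c\cdot y$ is bounded from below on $D$. Since
$D\subseteq\R^d_{\geq0}$, each nonempty $D(N)$ then has a
$\prec$-smallest point $y(N)$. Define an adversary as follows. Given
$N$, it applies Theorem~\ref{thm:lp} to $D(N)$. If $D(N)=\emptyset$, it
stops, and \eqref{eq:main} is infeasible. Otherwise it tests by~(A)
whether $y(N)\in D(E)$. If so, it stops, and $y(N)$ is optimal. If not,
it answers with $z\mapsto y(N)\cdot z$.

Let $K:=\{y\in D:y\prec y(E)\}$ if $D(E)\neq\emptyset$, and let $K:=D$
otherwise. The set $K$ is convex and disjoint from $D(E)$. By Helly's
theorem, there is a set $B\subseteq E$ with $|B|\leq d+1$ and
$K\cap D(B)=\emptyset$. Whenever the adversary answers, we have
$y(N)\in K$, so the answer rejects a member of $B$. By
Theorem~\ref{thm:adversary} with $k=d+1$, the adversary stops. The
bounds on the numbers of operations and oracle calls follow from
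Lemmas~\ref{lem:linear} and~\ref{lem:submodular}.

In general, first apply this method with zero objective to the
polyhedron obtained by setting the right-hand sides in the description
of $D$ to zero and adding the equation $c\cdot y=-1$. If it stops with
a set $N_0$ that proves infeasibility, then $c\cdot y$ is bounded from
below on $D(N_0)$, and we apply the method with $D(N_0)$ in place of
$D$. Otherwise \eqref{eq:main} is infeasible or unbounded, and a run on
$D$ with zero objective decides which.

It remains to bound the encoding lengths for rational data. The stored
faces, the constants, and the coefficients returned by
Lemma~\ref{lem:game} have lengths within the stated bound on the number
of operations, independently of the data. Each answer is a basic
solution of a system of original constraints. Every other number passed
between subroutines is obtained from these and from the points $\pi(e)$
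in a bounded number of successive stages. Each stage solves a linear
system of order $O(d)$ or forms a sum of products or quotients. In
particular, the lengths do not grow from one query to the next. The
subroutines themselves need only polynomially longer numbers than their
inputs, apart from a factor $d^{O(d)}$.
\end{proof}

\section{Side Constraints and Balanced Flows}\label{sec:applications}

When \eqref{eq:main} has an optimum, the algorithm also returns a
listed set $N\subseteq E$ whose constraints alone give the same
optimum. Hence the dual program is solved as well.

\begin{cor}\label{cor:side}
Let a nonempty set $E\subseteq\{0,1\}^m$ be given by a linear
optimization oracle, and let $A\in\R^{d\times m}$, $b\in\R^d$ and
$c\in\R^m$. The program
\begin{equation}\label{eq:side}
  \min\{c\cdot x:\ x\in\conv E,\ Ax\leq b\}
\end{equation}
can be solved with $d^{O(d)}\poly(m)$ operations and oracle calls. If
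it is feasible, an optimal solution is returned as a convex combination
of $O(d)$ members of $E$.
\end{cor}
\begin{proof}
The dual of~\eqref{eq:side} is
\[
  \max\{t:\ y\geq0,\quad t\leq c\cdot v+y\cdot(Av-b)\quad\forall v\in E\}.
\]
This is a feasible instance of the linear case with $d+3$ nonnegative
variables. If it is unbounded, then \eqref{eq:side} is infeasible.
Otherwise Theorem~\ref{thm:lp}, applied to the final set $N$, gives
$O(d)$ members of $E$ that determine the optimum. By duality, their
convex hull contains an optimal solution of~\eqref{eq:side}, which is
found by enumerating basic solutions.
\end{proof}

Frank and Tardos~\cite{ft} showed how to replace any objective vector,
in strongly polynomial time, by an integer vector of length $\poly(m)$
that orders the points of $\{0,1\}^m$ in the same way. So any
polynomial time algorithm for linear optimization over $E$ can serve as
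the oracle, and we get the following.

\begin{cor}
For each class of sets $E\subseteq\{0,1\}^m$ over which linear
functions can be optimized in polynomial time, the
program~\eqref{eq:side} with $d=O(\log m/\log\log m)$ side constraints
is solvable in strongly polynomial time.\qed
\end{cor}

Examples are matchings, stable sets of perfect graphs~\cite{gls}, and
the parity bases of linear matroids over a fixed finite
field~\cite{ik}. Note that \eqref{eq:side} is the linear relaxation;
the solution is not required to be a 0--1 vector.

For an application of the submodular case, let $(V,A)$ be a directed
graph and let $b$ be a submodular function with $b(\emptyset)=b(V)=0$.
For $x\in\R^A$, let $\varrho_x(X)$ and $\delta_x(X)$ be the sums of $x$
over the edges entering and leaving $X$. The vector $x$ is a
\emph{submodular flow} if $\varrho_x(X)-\delta_x(X)\leq b(X)$ for all
$X\subseteq V$. The case $q=1$ of the next corollary is the weighted
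problem of~\cite{js}.

\begin{cor}
Let $A$ be partitioned into nonempty classes $A_1,\dots,A_q$, and let
$\omega:A\to\R_{>0}$. A submodular flow minimizing
\[
  \sum_{j=1}^q\Big(\max_{a\in A_j}\omega(a)x(a)
  -\min_{a\in A_j}\omega(a)x(a)\Big)
\]
can be found, if a submodular flow exists, with
$(q+1)^{O(q)}\poly(|V|,|A|)$ operations and evaluations of $b$.
\end{cor}
\begin{proof}
We minimize $\sum_j\sigma_j$ over all $\kappa\in\R^q$ and
$\sigma\in\R^q_{\geq0}$ for which there is a submodular flow with
$\kappa_j\leq\omega(a)x(a)\leq\kappa_j+\sigma_j$ for $a\in A_j$. For
bounds $l\leq u$, a submodular flow with $l\leq x\leq u$ exists if and
only if $\varrho_l(X)-\delta_u(X)\leq b(X)$ for all $X$, and it can be
found in strongly polynomial time using submodular function
minimization~\cite{frank}. Let $\chi_j$ equal $1/\omega$ on $A_j$ and
$0$ elsewhere. The condition becomes
\[
  b(X)+\sum_j\sigma_j\delta_{\chi_j}(X)
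  +\sum_j\kappa_j\big(\delta_{\chi_j}(X)-\varrho_{\chi_j}(X)\big)\geq0
  \qquad\forall X\subseteq V.
\]
Each $\delta_{\chi_j}$ is submodular and each
$\delta_{\chi_j}-\varrho_{\chi_j}$ is modular. Thus
Theorem~\ref{thm:main} applies with $d=3q+1$.
\end{proof}

\section{Integer Parameters}\label{sec:integral}

Theorem~\ref{thm:adversary} makes no assumption on how the answers are
computed, so it also applies when the parameters must be integers.

\begin{thm}
Assume that the data are rational and that $D$ is bounded. In both the
linear and the submodular case, Problem~\ref{prob:main} with the
additional constraint $y\in\Z^d$ can be solved with
$M:=2^{O(d^2)}\poly(h)$ operations and oracle calls, together with the
solution of at most $M$ explicit integer programs, each with $d$
variables and at most $p+M$ constraints. Here $h$ is the size of the
face system in Lemma~\ref{lem:linear} or Lemma~\ref{lem:submodular}.
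\end{thm}
\begin{proof}
Repeat the first part of the proof of Theorem~\ref{thm:main}, letting
$y(N)$ be the $\prec$-smallest point of $D(N)\cap\Z^d$. It is found by
solving $d+1$ integer programs. Let $K:=\{y\in D:y\prec y(E)\}$ if
$D(E)$ contains an integer point, and $K:=D$ otherwise. By Doignon's
theorem~\cite{doignon}, if finitely many convex sets in $\R^d$ have no
common integer point, then some $2^d$ or fewer of them have none. Hence
there is a set $B\subseteq E$ with $|B|\leq2^d$ and
$K\cap D(B)\cap\Z^d=\emptyset$. Every answer rejects a member of $B$,
and Theorem~\ref{thm:adversary} applies with $k=2^d$.
\end{proof}

The explicit programs can be solved by Lenstra's
algorithm~\cite{lenstra}. The number of operations in that step does
depend on the size of the numbers.

\section{Conclusions}

Multiparametric submodular and 0--1 problems were shown to be solvable
with $d^{O(d)}$ times a fixed polynomial number of operations and
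oracle calls, independently of the numbers in the input. The method was
then applied to side constraints, to balanced submodular flows and to
integer parameters. It remains open whether the factor $d^{O(d)}$ can
be replaced by a polynomial in $d$. A faster solver for the explicit
programs would not suffice for this, because Algorithm~\ref{alg:main}
enumerates the patterns of an arrangement in $\R^d$.

\appendix

\section{Approximate Solution of Games with an Oracle}\label{app:game}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Obtain an element $e_0\in F$ from the oracle. If $g_j(e_0)<-1$ for some
$j$, then $g_j$ itself gives~(ii). A function with $g_j(e_0)>1$ is
positive on $F$ and can be ignored. If no function remains, then $e_0$
gives~(i). So we may assume that $L\geq1$ and $|g_j|\leq2$ on $F$ for
all $j$. Let $a(e)\in[-3,3]^L$ be the vector $(g_1(e),\dots,g_L(e))$
with each entry rounded up to a multiple of $\xi/2$.

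Run the central-cut ellipsoid method~\cite[Section~3.2]{gls} in $\R^L$,
starting from a ball that contains $[0,1]^L$. A center outside the cube
is cut by a violated facet of the cube. At a center
$\beta\in[0,1]^L$, let $e$ maximize $\sum_j\beta_jg_j$. If the maximum
is negative, then a positive multiple of $\beta$ gives~(ii). Otherwise
$a(e)\cdot\beta\geq0$. If $a(e)=0$, then $e$ gives~(i). If not, record
$e$ and cut with the halfspace
$\{\beta':a(e)\cdot\beta'\leq a(e)\cdot\beta\}$.

After $\poly(L,\log(1/\xi))$ steps, the volume of the ellipsoid is less
than $(\xi/(6L))^L$. The ellipsoid still contains
\[
  K:=\{\beta\in[0,1]^L:\ a(e)\cdot\beta\leq0
  \text{ for all recorded }e\}.
\]
Suppose that a probability vector $\beta$ had $a(e)\cdot\beta<-\xi/2$
for all recorded $e$. Then $K$ would contain all points of the cube
within distance $\xi/(6L)$ of $\beta$ in the maximum norm. These have
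volume at least $(\xi/(6L))^L$, a contradiction.

By the minimax theorem, there is therefore a distribution on the
recorded elements under which each coordinate of $a(e)$ has expectation
at least $-\xi/2$. It satisfies~(i), and it is found by solving a
rational linear program of encoding length $\poly(L,\log(1/\xi))$.
\end{proof}

\end{document}
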